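# How complex are the inequalities that link m monomials in multilinear 0-1 optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crama and Rodríguez-Heck proved that two additional inequalities, the 2-links, turn the standard linearization of two monomials into a perfect formulation. They asked for similar links between three or more monomials. This paper determines the worst-case complexity of such links, when the degrees are unrestricted and no further variables are introduced. As $m$ grows, the largest coefficient in a facet-defining inequality for $m$ monomials, written with coprime integers, has $\Theta(\sqrt m\,2^m)$ bits. For $m\ge5$ monomials in $n\ge4^m$ variables, the largest number of facets is $n^{\Theta(2^m)}$. The factor $\sqrt m$ comes from the minors of the inclusion matrix of the Boolean lattice. To attain it, we concentrate a constant fraction of the bits of a large determinant into the denominator of one rational number, by a computation that can be encoded in a facet.

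**Keywords:** multilinear binary optimization, standard linearization, multilinear polytope, facet complexity

## 1 Introduction

Let $S_j$, $j\in M$, be $m$ distinct subsets of $[n]=\{1,\dots,n\}$, each of size at least two. We are concerned with the optimization over $\{0,1\}^n$ of a function

$$f(x)=\sum_{j\in M}a_{S_j}\prod_{i\in S_j}x_i+\sum_{i\in[n]}a_ix_i .$$

With one new variable per nonlinear monomial, this becomes a linear problem over

$$X_{SL}=\Big\{(x,y)\in\{0,1\}^{n+m}\ \Big|\ y_j=\prod_{i\in S_j}x_i,\ \forall j\in M\Big\},$$

or over the *multilinear polytope* $P^*_{SL}=\mathrm{conv}(X_{SL})$. Distinct monomials are linearly independent functions, so $P^*_{SL}$ is full-dimensional. Every description of it therefore contains a multiple of each facet-defining inequality.

For $m=1$, the standard linearization inequalities describe $P^*_{SL}$. For $m=2$, Crama and Rodríguez-Heck [6] showed that it is enough to add the two *2-links*

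$$y_j\le y_{j'}-\sum_{i\in S_{j'}\setminus S_j}x_i+|S_{j'}\setminus S_j| .$$

Two monomials of arbitrary degree thus require $O(n)$ inequalities, with coefficients $0,\pm1$ on the variables. The paper [6] ends by asking about inequalities that link three or more monomials.

Several such classes are now known, including the flower [9], running intersection [10], odd $\beta$-cycle [7] and spanning-tree inequalities [12]. Perfect or extended formulations are available under acyclicity assumptions [3, 9, 10, 11], and the two-monomial theorem has been extended to cardinality constraints [4]. Cooper and Castro [5] generate facets for a chosen group of monomials without prescribing their form. On the negative side, Del Pia and Khajavirad [11] constructed $\beta$-acyclic instances with facets that involve every monomial. We are not aware of published work that determines the number of facets, or the size of their coefficients, in terms of $m$.

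Our main result is that the largest facet coefficient for $m$ monomials of unrestricted degree has $\Theta(\sqrt m\,2^m)$ bits as $m\to\infty$. The upper bound holds for every $n$, and the lower bound uses $n=O(2^m)$. For comparison, general 0-1 polytopes of dimension $N$ need $\Theta(N\log N)$ bits in the worst case, by work of Alon and Vũ [1] that builds on Håstad [15] (see [18]). As $m$ monomials split the variables into at most $2^m$ classes, one might expect $\Theta(m2^m)$ bits here. The correct order is smaller by a factor $\sqrt m$.

We also show that, for fixed $m\ge5$, the largest number of facets lies between $\Omega(n^{2^{m-4}-1})$ and $O(n^{2^m-1})$. The exponent counts the variables of an inequality that can be chosen freely within their class. A running intersection or spanning-tree inequality on $m$ monomials has at most $m-2$ such choices.

Section 2 defines $m$-links and collects two basic tools. Section 3 counts the facets, and introduces our construction in a simple setting. Section 4 proves the result on coefficients, and Section 5 lists some open questions. All logarithms are in base 2.

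## 2 Definition and basic properties of m-link inequalities

We work with the complemented variables $u_i=1-x_i$ and $w_j=1-y_j$. This only changes the signs of the coefficients of the variables. The *type* of $u_i$ is the set $\{j\in M\mid i\in S_j\}$, and $u_i$ is *active* at a point of $X_{SL}$ if $u_i=1$. At every such point, $w$ is the incidence vector of the union of the types of the active variables.

An inequality is written $h\ge0$, where $h$ is an affine function of $(u,w)$. We denote by $h[\cdot]$ the coefficient of a variable in $h$. A point of $X_{SL}$ is *tight* if $h$ vanishes there.

**Definition 1.** *An $m$-link is a facet-defining inequality $h\ge0$ of $P^*_{SL}$, for some family of $m$ nonlinear monomials, scaled so that the coefficients of the variables are coprime integers. It is* trivial *if $h=u_i$ or $h=1-u_i$ for some $i$.*

An $m$-link remains valid for any function that contains these $m$ monomials among others. Its constant term is an integer, since it has a tight point.

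**Proposition 1. Variables of the same type.** *Let $h\ge0$ be a nontrivial $m$-link.*

1. *Consider a tight point, and let $W$ be the union of its active types. A variable with negative coefficient is active if and only if its type is contained in $W$. At most $m$ variables with positive coefficient are active, and they have distinct types.*
2. *Among the variables of a given type, either all coefficients are equal and nonnegative, or one is negative and the others are zero. Variables of empty type have coefficient zero.*

*Proof.* Tight points minimize $h$. Activating a variable whose type is contained in $W$ does not change $w$, which gives the first assertion. The type of an active variable with positive coefficient must contain an element that lies in the type of no other active variable, since otherwise we could deactivate it. This proves part 1.

The only equations satisfied by all tight points are the multiples of $h=0$. This excludes $u_i=0$ and $u_i=1$, because $h$ is nontrivial. It also excludes $u_i=u_{i'}$ for $i\neq i'$, because $u_i-u_{i'}$ takes both signs on $X_{SL}$. By part 1, variables of empty type therefore have coefficient zero, and no two variables of the same type have negative coefficients.

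Finally, suppose that $u_i$ and $u_{i'}$ have the same type, with $h[u_i]>0$ and $h[u_i]>h[u_{i'}]$. If $u_i$ were active at a tight point, then $u_{i'}$ would be inactive, and exchanging them would decrease $h$. So $u_i=0$ at all tight points, which is excluded. □

Let $\mathcal N$ and $\mathcal P$ be the sets of types that carry a negative and a positive coefficient, respectively. For $T\in\mathcal N$, let $U_T$ be the variable of type $T$ with negative coefficient, called the *representative* of $T$. For $T\in\mathcal P$, let $U_T$ be the sum of the variables of type $T$. Then

$$h=h_0+\sum_{T\in\mathcal N\cup\mathcal P}c_TU_T+\sum_{j\in M}h[w_j]\,w_j. \tag{1}$$

We call $(h_0,(c_T),(h[w_j]))$ the *reduced vector* of $h$.

**Remark 1.** Through (1), each tight point gives a homogeneous linear equation in the entries of the reduced vector. These equations determine it up to scaling. Indeed, any solution defines an affine function that vanishes on the facet.

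The second tool is the standard passage from a face to the facets that contain it. See [2, 14] for other uses of faces in showing that a family of polytopes is complicated.

**Proposition 2. From faces to facets.** *Let $g_1,\dots,g_r$ be affine functions such that each $g_t$ is nonnegative at the points of $X_{SL}$ where $g_1,\dots,g_{t-1}$ vanish. Suppose that the set $Y$ of points of $X_{SL}$ where they all vanish is nonempty. Then, for suitable numbers $K_t$, the function $g=g_r+\sum_{t<r}K_tg_t$ is a nonnegative combination of $m$-links that vanish on $Y$.*

*Proof.* Since $X_{SL}$ is finite, choosing $K_{r-1},\dots,K_1$ large enough, in this order, makes $g\ge0$ valid. By Farkas' lemma, $g$ is a nonnegative constant plus a positive combination of $m$-links. Evaluating on $Y$ shows that the constant is zero and that each of these $m$-links vanishes on $Y$. □

**Remark 2.** We specify instances by listing the types of their variables. We always add two *padding variables* of type $\{j\}$ for each $j\in M$, so that the sets $S_j$ are distinct and have size at least two. In Proposition 2, $g_1$ is always the sum of the padding variables. We also use the affine functions

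$$e_j=\sum_{i\in S_j}u_i-2w_j+1 .$$

On $X_{SL}$ we have $e_j=|\sum_{i\in S_j}u_i-1|$. Hence $e_j\ge0$, with equality if and only if $j$ lies in the type of exactly one active variable.

## 3 The number of facets

Let $F(n,m)$ be the largest number of facets of $P^*_{SL}$ for $m$ nonlinear monomials in $n$ variables.

**Theorem 1.** *For $m\ge5$ and $n\ge2^m$,*

$$\big(n/2^m\big)^{2^{m-4}-1}\le F(n,m)\le 2^{O(m2^m)}\,n^{2^m-1}.$$

*In particular, $F(n,m)=n^{\Theta(2^m)}$ for $m\ge5$ and $n\ge4^m$.*

*Proof. Upper bound.* Fix the monomials. For a set $J$ of nonempty types, let $Q_J$ be the convex hull of the images of the points of $X_{SL}$ under the map

$$(u,w)\mapsto\big((\max\{u_i\mid u_i\text{ has type }T\})_{T\in J},\ w\big).$$

This is a 0-1 polytope in a space of dimension less than $R=2^m+m$.

Take a nontrivial $m$-link and put $J=\mathcal N\cup\mathcal P$. Without changing its image, any point of $X_{SL}$ can be modified so that each type has at most one active variable, namely the representative if there is one. So the reduced vector defines a valid inequality for $Q_J$.

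At tight points, $U_T$ equals the maximum above, by Proposition 1. By Remark 1, the images of the tight points span a hyperplane. Either this hyperplane is the affine hull of $Q_J$, or $Q_J$ is full-dimensional and the hyperplane defines one of its facets.

A full-dimensional 0-1 polytope in dimension $D$ has at most $D!+2D$ facets [16]. The $m$-link is determined by $J$, the hyperplane, its orientation and the representatives. Hence $F(n,m)\le 2n+2^{2^m}(R!+2R)\,n^{2^m-1}$.

*Lower bound.* Let $k=m-4$ and $M=[k]\cup\{a,b,+,-\}$. For each nonempty $W\subseteq[k]$, let $\sigma(W)$ be the sign of $(-1)^{|W|}$. Introduce a variable $p_W$ of type $W\cup\{a\}$ and a variable $r_W$ of type $W\cup\{\sigma(W)\}$. Introduce also $s_+$ and $s_-$, of types $\{b,+\}$ and $\{b,-\}$. Set

$$\begin{aligned}
g_2&=e_a+e_b,\\
g_3&=(w_++w_--1)+\sum_{j\in[k]}\Big(w_j-\sum_{W\ni j}p_W\Big),\\
g_4&=\sum_W2^{|W|-1}p_W-s_+-\sum_Tr_T .
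\end{aligned}$$

Where $g_1=g_2=0$, exactly one $p_W$ and one $s_\sigma$ are active. Then $g_3\ge0$, with equality if and only if every active $r_T$ has $T\subseteq W$ and $\sigma(T)=\sigma$. The number of such nonempty sets $T$ is $2^{|W|-1}-1$ for $\sigma=+$, and $2^{|W|-1}$ for $\sigma=-$. So $g_4\ge0$ at these points, with equality if and only if all these $r_T$ are active. The set $Y$ thus has one point for each pair $(W,\sigma)$.

The variables $r_T$ do not occur in $g_1,g_2,g_3$. By Proposition 2, some $m$-link $h$ vanishes on $Y$ and has $h[r_{\{1\}}]<0$. Subtracting its values at $(W,+)$ and $(W,-)$ gives

$$\delta+\sum_{\emptyset\ne T\subseteq W}(-1)^{|T|}h[r_T]=0,\qquad\text{where }\delta=h[s_+]+h[w_+]-h[s_-]-h[w_-].$$

By induction on $|W|$, we get $h[r_W]=\delta$ for all $W$. So all these $2^k-1$ coefficients are negative.

Now add a new variable of the same type as $r_T$, with coefficient zero. The inequality stays valid, since deactivating the copy and making $r_T$ active preserves $w$ and does not increase $h$. It stays facet-defining, since the old tight points remain tight and there is a tight point at which both $r_T$ and its copy are active.

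Repeat this until each $r_T$ belongs to a class of $\lceil n/2^m\rceil$ variables. This uses at most $2^{k+1}+2m+n/16\le n$ variables. Give the remaining variables the empty type, which preserves facets. Permuting the variables within each class yields $\lceil n/2^m\rceil^{2^k-1}$ distinct facets. □

## 4 The size of the coefficients

Let $\kappa(m)$ be the supremum of the absolute values of the coefficients of variables in $m$-links, over all $n$ and all families of $m$ monomials.

**Theorem 2.** *There are absolute constants $c,c'>0$ such that, for all sufficiently large $m$,*

$$c\sqrt m\,2^m\le\log\kappa(m)\le c'\sqrt m\,2^m .$$

*The lower bound is attained by functions of $O(2^m)$ variables.*

Both bounds come from the *inclusion matrix* $Z_k$. Its rows and columns are indexed by the subsets of a $k$-element set, and its column $\mu_T$ has $\mu_T(W)=1$ if $T\subseteq W$ and $\mu_T(W)=0$ otherwise.

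Section 4.1 bounds the coefficients by the minors of this matrix. For the lower bound a large minor is not enough, because the determinants in Cramer's rule may share a large factor. Section 4.2 removes this obstacle, and Sections 4.3 and 4.4 turn the outcome into a facet.

### 4.1 The upper bound

**Proposition 3.** *With $\varphi=(1+\sqrt5)/2$, we have $\log\kappa(m)\le(\log\varphi)\sqrt m\,2^{m-1}+O(2^m\log m)$.*

*Proof.* The matrix $Z_m$ is the $m$-th Kronecker power of $\begin{pmatrix}1&0\\1&1\end{pmatrix}$. Its singular values are therefore $\varphi^{m-2t}$, with multiplicity $\binom mt$. The absolute value of a minor is at most the product of the singular values that exceed one. By the Cauchy–Schwarz inequality,

$$\sum_{t<m/2}(m-2t)\binom mt=\frac12\sum_t|m-2t|\binom mt\le\sqrt m\,2^{m-1}.$$

So every minor of $Z_m$ is at most $\varphi^{\sqrt m\,2^{m-1}}$ in absolute value.

Consider a nontrivial $m$-link whose reduced vector has $R\le2^m+m$ entries. Choose $R-1$ independent equations as in Remark 1. The entries of the reduced vector are coprime integers, so they are bounded in absolute value by the largest absolute value of a maximal minor of this system.

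By Proposition 1, a row coming from a tight point with union $W$ has entries $\mu_T(W)$ in the columns $T\in\mathcal N$. Elsewhere it has at most $2m+1$ nonzero entries, all equal to one. Whenever several rows have the same $W$, subtract one of them from the others.

The columns in $\mathcal N$ now form a submatrix of $Z_m$, together with some zero rows. In the other columns, each row has Euclidean norm at most $\sqrt{2m+1}$. Laplace expansion along the columns in $\mathcal N$ and Hadamard's inequality bound each maximal minor by

$$2^R\,\varphi^{\sqrt m\,2^{m-1}}\,(2m+1)^{R/2}. \qquad □$$

### 4.2 Concentrating a denominator

For a rational matrix $A$ of order $N$, let $\mathrm{den}(A)$ be the index in $\mathbb Z^N$ of the lattice $\{\xi\in\mathbb Z^N\mid A\xi\in\mathbb Z^N\}$. For $N=1$, this is the usual denominator.

From now on $k=2d+1\ge3$ is odd. Let $V\subseteq\mathbb R^{2^k}$ be the span of the columns $\mu_T$ of $Z_k$ with $T\subseteq[k]$ and $|T|\le d$. Let $A_0$ be the matrix of the orthogonal projection onto $V$, and put $\chi_T(W)=(-1)^{|T\cap W|}$.

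**Proposition 4.** *We have $\log\mathrm{den}(A_0)\ge\sqrt k\,2^{k-2}$. Moreover, $\eta=A_0\xi$ if and only if both $\eta$ and the entrywise product $\chi_{[k]}\cdot(\xi-\eta)$ belong to $V$.*

*Proof.* The vectors $\chi_T$ are orthogonal, of squared norm $2^k$, and

$$\mu_T=2^{-|T|}\sum_{T'\subseteq T}(-1)^{|T'|}\chi_{T'}. \tag{2}$$

Thus $V$ is spanned by the $\chi_T$ with $|T|\le d$, and $V^\perp$ by those with $|T|\ge d+1$. Since $k=2d+1$, this gives $V^\perp=\chi_{[k]}\cdot V$, which proves the second statement.

Let $Z$ consist of the columns $\mu_T$ with $|T|\le d$, and let $H=Z^\top Z$, so that $A_0=ZH^{-1}Z^\top$. The matrix $Z_k$ is unimodular. Hence $A_0\xi$ is integral if and only if $H^{-1}Z^\top\xi$ is integral, and $Z^\top\xi$ ranges over all integer vectors as $\xi$ does. It follows that $\mathrm{den}(A_0)=\det H$. The change of basis (2) is triangular, so $\det H=\prod_{|T|\le d}2^{k-2|T|}$. Finally,

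$$\sum_{t\le d}(k-2t)\binom kt=k\binom{2d}{d}\ge\sqrt k\,2^{k-2}. \qquad □$$

The entries of $A_0$ have denominators at most $2^k$, so $\mathrm{den}(A_0)$ is spread over many coordinates. The next proposition halves the order of a matrix while keeping most of the bits of its denominator. Random perturbations were used to control invariant factors by Eberly, Giesbrecht and Villard [13], and the pairing in the proof is familiar from the study of sandpile groups (see [17]). Here the perturbation must consist of $2\times2$ blocks with small entries.

For an integer $t$, let $b_t=(1,-t)^\top$ and $\bar b_t=(t,1)^\top$, so that $b_t^\top\bar b_{t'}=t'-t$.

**Proposition 5. Halving.** *Let $A$ be a rational symmetric positive semidefinite matrix of even order $N$, and let $C\ge5$ be an integer. For $i\in[N/2]$, there exist $t_i\in[C]$ and symmetric positive definite integer $2\times2$ matrices $D_i$, with entries at most $C^4$ in absolute value, such that the following holds. If $D$ and $B$ are block diagonal with blocks $D_i$ and $b_{t_i}^\top$, then $A'=B(A+D)^{-1}B^\top$ satisfies*

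$$\log\mathrm{den}(A')\ge\Big(1-\frac4C\Big)\log\mathrm{den}(A)-4C^5N .$$

*Proof.* Let $D_i=\sum_{t\in[C]}\theta_{i,t}\,b_tb_t^\top$, where all the $\theta_{i,t}$ and $t_i$ are independent and uniform in $[C]$. Each $D_i$ has the required form. We show that the inequality holds in expectation.

**1. Two finite groups.** Put $G=(A+D)^{-1}$ and $L=\{\eta\in\mathbb Z^N\mid G\eta\in\mathbb Z^N\}$. Since $D$ is integral, $L$ is the image under $A+D$ of the lattice that defines $\mathrm{den}(A)$. As $\det(A+D)\ge\det D\ge1$, the group $\Gamma=\mathbb Z^N/L$ satisfies

$$|\Gamma|=\mathrm{den}(A)\det(A+D)\ge\mathrm{den}(A). \tag{3}$$

The pairing $\eta^\top G\eta' \bmod 1$ is well defined and nondegenerate on $\Gamma$. Let $\Gamma_B$ be the subgroup generated by the columns of $B^\top$. Its annihilator is $K=\{\eta\in\mathbb Z^N\mid BG\eta\in\mathbb Z^{N/2}\}/L$, so $|\Gamma_B|=|\Gamma|/|K|$. For an integer vector $\zeta$, the vector $A'\zeta$ is integral exactly when the class of $B^\top\zeta$ lies in $K$. Therefore

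$$\mathrm{den}(A')=\frac{|\Gamma_B|}{|\Gamma_B\cap K|}\ge\frac{|\Gamma|}{|K|^2}. \tag{4}$$

**2. Prime powers.** Let $q>1$ be a power of a prime $p$. For a finite abelian group $H$, let $H[q]$ be the subgroup annihilated by $q$, and let $\mathrm{rk}_q(H)$ be the dimension of $(q/p)H[q]$ over $\mathbb F_p$. Decomposing $H$ into cyclic groups gives

$$\log|H|=\sum_q\mathrm{rk}_q(H)\log p, \tag{5}$$

where the sum is over all prime powers. Define

$$L_q=\{\xi\in\mathbb Z^N\mid(A+D)\xi\in q\mathbb Z^N\},\qquad L_q^B=\{\xi\in L_q\mid B\xi\in q\mathbb Z^{N/2}\}.$$

The map $\xi\mapsto(A+D)\xi/q$ sends $L_q$ onto $\Gamma[q]$ and $L_q^B$ onto $K[q]$. After multiplication by $q/p$, the image of $\xi$ is zero in $\Gamma$ exactly when $\xi\in p\mathbb Z^N$. Thus $\mathrm{rk}_q(\Gamma)$ and $\mathrm{rk}_q(K)$ are the dimensions of the images of $L_q$ and $L_q^B$ in $\mathbb F_p^N$.

Split $\xi$ into blocks $\xi_1,\dots,\xi_{N/2}\in\mathbb Z^2$. Say that $\xi$ *starts at $i$* if $\xi_i$ is its first block that is nonzero modulo $p$. Let $\mathcal F_i$ be the event that some vector of $L_q$ starts at $i$, and let $\mathcal E_i$ be the same event for $L_q^B$. For $\xi\in L_q^B$, the block $\xi_i$ is a multiple of $\bar b_{t_i}$ modulo $q$. Echelon forms therefore give

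$$\mathrm{rk}_q(K)=\sum_i\mathbf 1[\mathcal E_i],\qquad \mathrm{rk}_q(\Gamma)\ge\sum_i\mathbf 1[\mathcal F_i]. \tag{6}$$

**3. If $q>C^4$, then $\Pr[\mathcal E_i]\le\frac2C\Pr[\mathcal F_i]$.** Condition on all choices outside block $i$. Call a possible value $(\Delta,t)$ of $(D_i,t_i)$ *bad* if it makes $\mathcal E_i$ occur. A bad pair has a witness $\xi\in L_q^B$ that starts at $i$. After multiplying by a unit modulo $q$, we may assume that $\xi_i\equiv\bar b_t\pmod q$.

Take two bad pairs $(\Delta,t)$ and $(\Delta',t')$, with full matrices $D,D'$ and witnesses $\xi,\xi'$. Both $\xi'^\top(A+D)\xi$ and $\xi^\top(A+D')\xi'$ lie in $q\mathbb Z$. Subtracting and using symmetry gives

$$\bar b_{t'}^\top(\Delta-\Delta')\bar b_t\equiv0\pmod q .$$

The left side has the form $\sum_{r\in[C]}(\theta_r-\theta'_r)(t-r)(t'-r)$. Its absolute value is less than $C^4$, so it is zero.

Any two distinct vectors $\bar b_t$ form a basis of $\mathbb R^2$. So if $\Delta$ and $\Delta'$ each occur in two bad pairs, then $\Delta=\Delta'$. Denote this exceptional matrix by $\Delta^*$, if it exists.

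The event $\mathcal E_i$ implies $\mathcal F_i$, and $\mathcal F_i$ does not depend on $t_i$. Each nonexceptional value of $D_i$ has at most one bad $t_i$. These values therefore contribute at most $\Pr[\mathcal F_i]/C$ to $\Pr[\mathcal E_i]$.

If $\Delta^*$ exists, fix a bad pair $(\Delta^*,t)$ and its witness $\xi$. Since $b_t^\top\xi_i\equiv0\pmod q$, the vector $\xi$ stays in $L_q$ when an integer multiple of $b_tb_t^\top$ is added to $\Delta^*$. Now fix all $\theta_{i,r}$ with $r\ne t$. If some value of $\theta_{i,t}$ gives $D_i=\Delta^*$, then exactly one does, while all $C$ values give $\mathcal F_i$. Hence $\Pr[D_i=\Delta^*]\le\Pr[\mathcal F_i]/C$, and the claim follows.

**4. Conclusion.** For $q\le C^4$ we use $\mathrm{rk}_q(K)\le N/2$ and $\sum_{q\le C^4}\log p\le4C^5$. Together with (5), (6) and step 3, this yields

$$\mathbb E\log|K|\le\frac2C\,\mathbb E\log|\Gamma|+2C^5N .$$

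By (4) and (3), $\mathbb E\log\mathrm{den}(A')\ge(1-4/C)\log\mathrm{den}(A)-4C^5N$. □

The matrix $A'$ is again rational, symmetric and positive semidefinite. Order the coordinates $W\subseteq[k]$ of $A_0$ by increasing $\sum_{j\in W}2^j$, and apply Proposition 5 with $C=16l^2$ for $l=1,\dots,k$. We obtain matrices

$$A_l=B^{(l)}\big(A_{l-1}+D^{(l)}\big)^{-1}B^{(l)\top} \tag{7}$$

of order $2^{k-l}$. The entries of $B^{(l)}$ and $D^{(l)}$ are at most $(16l^2)^4<2^{17l}$ in absolute value. We have $\prod_l(1-\frac1{4l^2})\ge1-\pi^2/24>\frac12$, and $\sum_l l^{10}2^{-l}$ converges. So, by Proposition 4, the rational number $A_k$ satisfies

$$\log\mathrm{den}(A_k)\ge\sqrt k\,2^{k-3}-O(2^k). \tag{8}$$

### 4.3 Tree systems

We next show that $k+O(1)$ monomials can simulate linear equations laid out on a complete binary tree with $2^k$ leaves.

The *nodes* of the tree are the nonempty subsets $v$ of $\{0,\dots,k\}$, and the *height* of $v$ is $\min v$. The root is $\{k\}$, and the leaves are the sets $\{0\}\cup W$ with $W\subseteq[k]$. A node $v$ of height $l\ge1$ has the children

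$$v'=(v\setminus\{l\})\cup\{l-1\},\qquad v''=v\cup\{l-1\}.$$

We call $\{v,v',v''\}$ a *family*. Let $\nu(v)=\sum_{j\in v}2^j$. The *colour* of a node $v$ of height $l$ records the parity of $l$ and whether $l+1\in v$. There are four colours.

**Remark 3.** The three subsets of $v''$ with the largest values of $\nu$ are $v''$, $v$ and $v'$, and they have distinct colours. Hence each member of the family is the unique maximizer of $\nu$ among the nodes of its colour contained in $v''$.

**Definition 2.** *A* tree system of width $\omega$ *has at most $\omega$ scalar unknowns on each node, and two vector unknowns $\psi_1,\psi_2\in V$. Each of its equations has one of two forms:*

*(i) the sum of a nonempty set of scalar unknowns, all lying on one family, is zero;*

*(ii) $z=\psi_i(W)$, where $i\in\{1,2\}$ and the unknown $z$ lies on the leaf $\{0\}\cup W$.*

**Proposition 6. Reading a solution from a facet.** *Suppose that a tree system of width $\omega$ has a solution in which the scalar unknown $z_0$ is nonzero, and let $m\ge k+4\omega+14$. Then there are an $m$-link $h$ and a solution with $z_0\ne0$ in which every scalar unknown is the difference of two coefficients of variables in $h$. For fixed $\omega$, the instance has $O(2^k)+2m$ variables.*

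*Proof.* First add two unknowns $o_1,o_2$ on the root, with the three equations

$$o_1=0,\qquad o_2=0,\qquad o_1+o_2=0. \tag{9}$$

Number the unknowns on each node. Let $v(z)$ be the node of $z$, and let the *label* $\lambda(z)$ consist of the colour of $v(z)$ and the number of $z$. The set $\mathcal L$ of labels has size $4(\omega+2)$.

For an equation $E$, write $z\in E$ if the scalar unknown $z$ occurs in it. These unknowns have distinct labels, forming a set $\lambda(E)$. Choose a set $M$ of size $m$ that contains the disjoint sets $\{0,\dots,k\}$, $\mathcal L$ and $\{*,+,-,\dagger_1,\dagger_2\}$. Give each equation an *address*:

- if $E$ has form (i), choose a family $\{v,v',v''\}$ on which it lies, and let $\alpha(E)=v''$;
- if $E$ is $z=\psi_i(W)$, let $\alpha(E)=\{0\}\cup W\cup\{\dagger_i\}$.

Besides the padding variables, introduce the following variables, where $\sigma\in\{+,-\}$.

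| Variable | Range | Type |
|---|---|---|
| $p_z^\sigma$ | scalar unknowns $z$ | $v(z)\cup\{\lambda(z),\sigma\}$ |
| $s_E$ | equations $E$ | $\alpha(E)\cup(\mathcal L\setminus\lambda(E))\cup\{*\}$ |
| $r_{i,T}^\sigma$ | $i\in\{1,2\}$, $T\subseteq[k]$ of size at most $d$ | $T\cup\{\dagger_i,\sigma\}$ |

For fixed $\omega$ there are $O(2^k)$ of them. Define

$$\begin{aligned}
g_2&=e_*+\sum_{j\in\mathcal L}e_j,\\
g_3&=(w_++w_--1)+\sum_{j\in\{0,\dots,k,\dagger_1,\dagger_2\}}\Big(w_j-\sum_{E:\,j\in\alpha(E)}s_E\Big),\\
g_4&=\sum_E\Big(\sum_{z\in E}\nu(v(z))\Big)s_E-\sum_z\nu(v(z))\,(p_z^++p_z^-).
\end{aligned}$$

We examine these functions in turn on the points with $g_1=0$.

1. If $g_2=0$, exactly one $s_E$ is active. Exactly one $p$-variable is active for each label in $\lambda(E)$, and none for the other labels.

2. At such points every term of $g_3$ is nonnegative. We have $g_3=0$ if and only if all active $p$- and $r$-variables have the same sign $\sigma$, each active $p_z^\sigma$ has $v(z)\subseteq\alpha(E)$, and each active $r_{i,T}^\sigma$ has $T\cup\{\dagger_i\}\subseteq\alpha(E)$. Call the $r$-variables satisfying these conditions *admissible*.

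3. If also $g_3=0$, then $g_4\ge0$, with equality if and only if the active $p$-variables are the $p_z^\sigma$ with $z\in E$. For form (i) this follows from Remark 3. For form (ii) it holds because a leaf has a larger value of $\nu$ than its proper subsets.

Let $\pi(E,\sigma)$ be the point whose active variables are $s_E$, the $p_z^\sigma$ with $z\in E$, and all admissible $r$-variables. The common zeros of $g_1,\dots,g_4$ are these points and those obtained from them by deactivating $r$-variables.

Denote the given solution by $\bar z,\bar\psi_1,\bar\psi_2$, and write $\bar\psi_i=\sum_{|T|\le d}(c_{i,T}^+-c_{i,T}^-)\mu_T$ with all $c_{i,T}^\sigma>0$. Put $\gamma_E=0$ if $E$ has form (i), and $\gamma_E=\sum_{|T|\le d}c_{i,T}^-\mu_T(W)$ if $E$ is $z=\psi_i(W)$. Let

$$g_5=\sum_z\bar z\,p_z^++\sum_E\gamma_Es_E-\sum_{i,T,\sigma}c_{i,T}^\sigma r_{i,T}^\sigma .$$

This function vanishes at $\pi(E,-)$ by the choice of $\gamma_E$. It vanishes at $\pi(E,+)$ because the given solution satisfies $E$. Deactivating an $r$-variable increases it. So Proposition 2 applies, and $Y$ consists of the points $\pi(E,\sigma)$.

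Each of $g_1,\dots,g_4$ has equal coefficients on $p_{z_0}^+$ and $p_{z_0}^-$, whereas in $g_5$ they differ by $\bar z_0\ne0$. Hence some $m$-link $h$ vanishes on $Y$ and has $h[p_{z_0}^+]\ne h[p_{z_0}^-]$. Put

$$\hat z=h[p_z^+]-h[p_z^-],\qquad \hat\psi_i=\sum_{|T|\le d}\big(h[r_{i,T}^-]-h[r_{i,T}^+]\big)\mu_T,\qquad \delta=h[w_+]-h[w_-].$$

The vectors $w$ at $\pi(E,+)$ and $\pi(E,-)$ differ only in the coordinates $+$ and $-$. Subtracting the values of $h$ at these two points gives

$$\sum_{z\in E}\hat z+\delta=0\quad\text{for form (i)},\qquad \hat z+\delta=\hat\psi_i(W)\quad\text{for form (ii)}.$$

Applied to the three equations (9), this forces $\delta=0$. Thus $\hat z,\hat\psi_1,\hat\psi_2$ is a solution with $\hat z_0\ne0$. □

### 4.4 The lower bound

It remains to express the recursion (7) as a tree system whose width does not depend on $k$.

**Proposition 7.** *There is an absolute constant $\omega$ such that, for every odd $k\ge3$, some tree system of width $\omega$ has scalar unknowns $\xi_*,\eta_*$ with the following properties: every solution satisfies $\eta_*=A_k\xi_*$, and some solution has $\xi_*=1$.*

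*Proof.* Place unknowns $\xi_v,\eta_v$ on each node $v$, and let $\xi_*,\eta_*$ be those on the root. Let $\xi^{(l)},\eta^{(l)}$ be the vectors of unknowns at height $l$, ordered by $\nu$, so that siblings are consecutive. At each leaf $v=\{0\}\cup W$, use a third unknown $\rho_v$ and impose

$$\eta_v=\psi_1(W),\qquad \rho_v=\psi_2(W),\qquad \rho_v=(-1)^{|W|}(\xi_v-\eta_v).$$

By Proposition 4, these equations express $\eta^{(0)}=A_0\xi^{(0)}$. For $l=1,\dots,k$, impose

$$\eta^{(l-1)}+D^{(l)}\xi^{(l-1)}=B^{(l)\top}\xi^{(l)},\qquad \eta^{(l)}=B^{(l)}\xi^{(l-1)}. \tag{10}$$

If $\eta^{(l-1)}=A_{l-1}\xi^{(l-1)}$, then (10) is equivalent to

$$\xi^{(l-1)}=\big(A_{l-1}+D^{(l)}\big)^{-1}B^{(l)\top}\xi^{(l)},\qquad \eta^{(l)}=A_l\xi^{(l)}.$$

By induction, every solution has $\eta_*=A_k\xi_*$. The same formulas, used from the root downwards, give a solution with $\xi_*=1$.

By the block structure, each scalar equation of (10) lies on one family. We bring the equations into form (i) in two steps, adding only unknowns that are determined by the existing ones.

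*Bounded coefficients.* Let $\beta=2^{17}$, and let $v$ have height $l\ge1$. Apart from terms with coefficient $\pm1$, the equations (10) on its family contain at most six products $az$, where $z$ is an unknown and $a$ is an integer with $|a|<\beta^l$. Write $a=\sum_{t=0}^{l-1}a_t\beta^t$ with integers $|a_t|<\beta$.

Consider the path $v_0=v''$, $v_{t+1}=(v_t)'$, which ends at the leaf $v_{l-1}$. Place new unknowns $z^{t},\zeta^{t}$ on $v_t$, with the equations

$$z^{0}=z,\qquad z^{t}=z^{t-1}\quad(1\le t<l),\qquad \zeta^{t}=a_tz^{t}+\beta\zeta^{t+1}\quad(0\le t<l).$$

Here the superscripts are indices and $\zeta^{l}$ stands for zero. Each of these equations lies on a family, and together they give $\zeta^{0}=az$. Replace $az$ by $\zeta^{0}$ in (10).

The paths of distinct nodes are disjoint. Indeed, $v$ is recovered from any node of its path by moving up until the first edge that joins a node to its second child has been crossed. Each node now carries at most $3+12=15$ unknowns, and all coefficients are integers of absolute value at most $\beta$.

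*Unit coefficients.* For each unknown $z$, add unknowns $z_t^+,z_t^-$, $t\in[\beta]$, on the same node, with the equations $z+z_t^-=0$ and $z_t^++z_1^-=0$. Then $z_t^\pm=\pm z$. In each earlier equation that is not of form (ii), move all terms to one side and replace each term $az$ by the sum of $|a|$ distinct copies of $z$ with the sign of $a$. The result is a tree system of width $\omega=15(2\beta+1)$. □

*Proof of Theorem 2.* The upper bound is Proposition 3. For the lower bound, take $\omega$ from Proposition 7, and let $k$ be the largest odd integer with $k\le m-4\omega-14$. Apply Proposition 6 to the system of Proposition 7, with $z_0=\xi_*$.

We obtain an $m$-link on $O(2^m)$ variables, and a solution in which $\xi_*\ne0$ and $\eta_*$ are both differences of two of its coefficients. In particular they are integers. Since $\eta_*=A_k\xi_*$, the number $\mathrm{den}(A_k)$ divides $\xi_*$. Some coefficient therefore has absolute value at least $\mathrm{den}(A_k)/2$. By (8) and $k=m-O(1)$,

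$$\log\kappa(m)\ge\sqrt k\,2^{k-3}-O(2^k)=\Omega(\sqrt m\,2^m). \qquad □$$

## 5 Conclusions

We have measured how far the two-monomial theorem of [6] can be extended. In the original variables, a perfect formulation for $m$ monomials needs integer coefficients with $\Theta(\sqrt m\,2^m)$ bits in the worst case. For $m\ge5$ and $n\ge4^m$, it needs $n^{\Theta(2^m)}$ inequalities in the worst case. For large $m$, no class of links whose integer coefficients have $O(2^m)$ bits can therefore be complete.

These results have limits. The constant in the lower bound of Theorem 2 is extremely small, so that bound says nothing about small $m$. The results do not concern extended formulations. High degree is also essential: monomials of degree at most $\Delta$ involve at most $\Delta m$ variables, so Hadamard's inequality limits their facet coefficients to $O(\Delta m\log(\Delta m))$ bits.

Several questions remain. What is the exact exponent of $n$ in $F(n,m)$ for fixed $m$, and does $\log\kappa(m)/(\sqrt m\,2^m)$ converge? Our lower bound is arithmetic, in that it forces a large denominator. We do not know whether the ratio of the largest to the smallest nonzero coefficient of an $m$-link can be as large as $2^{\Omega(\sqrt m\,2^m)}$. Finally, it would be useful to know how well links with small coefficients approximate $P^*_{SL}$.
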